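# Minimax Regret and Logarithmic Rates in Adaptive Control of Unknown Linear Systems with Adversarial Disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

Under adversarial disturbances and strongly convex costs, a known linear system can be controlled with $\mathrm{polylog}(T)$ regret, while a completely unknown one costs $\tilde\Theta(\sqrt T)$. We determine the regret for the model classes in between. For an arbitrary class of uniformly stable, non-degenerate plants, the minimax regret equals an explicit two-point modulus of the class, up to logarithmic factors. The modulus compares how hard two plants are to distinguish with how much their sets of achievable responses differ. In particular, an unknown multivariable minimum-phase plant with unknown delay can be regulated with $O(\log^3T)$ regret against any bounded disturbance sequence. In contrast, a single unknown real parameter forces regret of order $\sqrt T$ when all inputs and outputs are penalized, even in classes where white noise permits logarithmic regret. The algorithm regresses in closed loop on a logarithmic window of past inputs and outputs, as in the identification of autoregressive exogenous (ARX) systems. It needs neither a noise model nor a persistently exciting controller.

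## 1 Introduction

**Nonstochastic Control:** A learner controls a linear system whose disturbances and costs are chosen by an adversary, and competes with the best linear controller in hindsight (Agarwal et al., 2019). For strongly convex costs, the two extreme cases are understood. Known dynamics permit $\mathrm{polylog}(T)$ regret (Foster and Simchowitz, 2020; Simchowitz, 2020). Unknown dynamics permit $\tilde O(\sqrt T)$ regret (Simchowitz, 2020), which is optimal in general (Simchowitz and Foster, 2020).

**Model Classes and Fast Rates:** Under white noise, many classes of unknown systems are much easier than this worst case. Examples include minimum-phase plants without an input penalty (Lai and Wei, 1987) and regulators with a known input matrix (Cassel et al., 2020). Recent work characterizes the stochastic rates of structured families (Liu, 2026a,b). These results exploit the distribution of the noise. To our knowledge, the adversarial question has remained open: *which classes of unknown systems admit logarithmic regret, and what is the regret of the others?*

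**The ARX Regressor:** Lale et al. (2020, 2021) observe that, whatever feedback is applied, the disturbance is a fixed linear function of the last $O(\log T)$ inputs and outputs, up to a negligible error. They use this to identify the system in closed loop. We apply the same observation to the *comparator*. The difference between the learner's input and the input of any disturbance feedback controller is also a fixed linear function of this window. The learner can therefore regress on the window and choose its input to make the fitted difference zero. This absorbs model errors which it never identifies. We show that the errors it cannot absorb are exactly those for which every learner must pay.

**Table 1:** Comparison with prior works. Logarithmic factors are omitted from $\sqrt T$ upper bounds and from $1+\Psi_T$, which is defined in (5).

| Work | Regret | Model class | Disturbance |
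|---|---|---|---|
| Cassel et al. (2020) | polylog$(T)$ | Known input matrix | Gaussian |
| Singh et al. (2023) | polylog$(T)$ | Scalar minimum-phase ARX | Martingale difference |
| Vignola et al. (2026) | $\log^2T$ | Identifiable controller | Gaussian |
| Liu (2026b) | Exact order | Affine LQG families | Gaussian |
| Simchowitz (2020) | polylog$(T)$ | One known plant | Adversarial |
| Simchowitz (2020) | $\sqrt T$ | Unstructured | Adversarial |
| **Theorems 3 and 4** | $1+\Psi_T$, tight | Arbitrary | Adversarial |
| **Corollary 6** | $\log^3T$ | Minimum-phase, unknown delay | Adversarial |
| **Corollary 8** | At least $\sqrt T$ | Includes known input matrix | Adversarial |

**Contributions:**

1. **Minimax regret of every model class:** We give upper and lower bounds that match up to logarithmic factors. The class need not be parametric, convex or connected.
2. **Logarithmic regret for unknown systems:** For Lipschitz-connected classes, the regret is polylogarithmic if all plants have the same set of achievable responses, and $\tilde\Theta(\sqrt T)$ otherwise. For general classes, every exponent in $(0,1/2]$ occurs.
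3. **The role of exploration:** Near a nominal plant, a deterministic learner attains polylogarithmic regret if the achievable responses are known. Otherwise every deterministic learner has linear regret.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Signals vanish for $t\le0$. A *filter* is a matrix sequence $F=(F_k)_{k\ge0}$, acting by $(Fx)_t=\sum_kF_kx_{t-k}$. Its adjoint is $(F^*x)_t=\sum_kF_k^\top x_{t+k}$, and its transfer function is $F(\zeta)=\sum_kF_k\zeta^k$. Products of filters are convolutions, and a matrix is a filter supported at lag zero. Define

$$\|F\|_1=\sum_k\|F_k\|,\qquad \|F\|_2^2=\sum_k\|F_k\|^2,\qquad \|F\|_{[\lambda]}=\sum_ke^{k/\lambda}\|F_k\|.$$

We also use $\|\cdot\|_2$ and its inner product for signals. The norms $\|\cdot\|_1$ and $\|\cdot\|_{[\lambda]}$ are submultiplicative, and $\|Fx\|_2\le\|F\|_1\|x\|_2$. For every integer $n\ge1$,

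$$\sum_{k\ge n}\|F_k\|\le e^{-n/\lambda}\|F\|_{[\lambda]},\qquad \|F\|_1\le\sqrt n\,\|F\|_2+e^{-n/\lambda}\|F\|_{[\lambda]}.\tag{1}$$

The unknown plant $P$ belongs to a known class $\mathcal P$. The system is

$$y=Pu+w,\qquad z_t=Sy_t+Du_t,\tag{2}$$

where $y_t\in\mathbb R^m$ is the output, $u_t\in\mathbb R^p$ is the input, and $w$ is the output under zero input. The matrices $S,D$ are known. At time $t$ the learner observes $y_t$, applies $u_t$, observes the loss function $\ell_t$, and pays $\ell_t(z_t)$. With $G_P:=SP+D$, we have $z=G_Pu+Sw$.

Stable ARX systems and stable partially observed state-space systems have the form (2). So does a system stabilized by known static output feedback, after absorbing the feedback into $S$. Every positive semidefinite quadratic form in $(y_t,u_t)$ can be written as $\|z_t\|^2$.

**Assumption 2.1 (Plants).** There are $L,\sigma>0$ and $\rho\in(0,1)$ such that every $P\in\mathcal P$ satisfies $P_0=0$, $\|P_k\|\le L\rho^k$, and $G_P(\zeta)^{\mathsf H}G_P(\zeta)\succeq\sigma^2I$ for $|\zeta|=1$.

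By Parseval's identity, $\|G_Px\|_2\ge\sigma\|x\|_2$. The last condition holds automatically for the cost $y^\top Q_yy+u^\top Q_uu$ with $Q_u\succ0$. For square plants without an input penalty, it excludes zeros on the unit circle.

**Assumption 2.2 (Adversary).** The sequence $(w_t,\ell_t)$ is fixed before the interaction. For some $\Lambda\ge2$ and all $t,z,z'$,

$$\|w_t\|\le1,\qquad \|\nabla\ell_t(z)\|\le\Lambda(1+\|z\|),$$
$$\ell_t(z')\ge\ell_t(z)+\langle\nabla\ell_t(z),z'-z\rangle+\|z'-z\|^2.$$

The constants $\lambda_0,\kappa_0\ge1$ used below depend only on the dimensions and $S,D,L,\rho,\sigma$. Generic constants $c,C$ and the thresholds $\epsilon_i$ may also depend on $\Lambda$ and on the bounds $\kappa,\bar u$ of Section 4.1. They do not depend on the horizon $T\ge3$, the controller memory $H$, or the particular class. Primed constants $c',C'$ may depend on the class. We set $h_0=\lceil\lambda_0\log T\rceil$.

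## 3 System Identification

Identification is used once, to select a nominal plant. For $n+h_0$ steps, apply independent inputs uniform on $\{\pm1\}^p$. Estimate the Markov parameters by

$$\tilde P_k=\frac1n\sum_{t=1}^ny_{t+k}u_t^\top\quad(1\le k\le h_0),\qquad \tilde P_k=0\ \text{ otherwise}.\tag{3}$$

Choose $\hat P\in\mathcal P$ whose $\|\cdot\|_2$ distance from $\tilde P$ is within $1/T$ of the infimum.

**Theorem 1 (Learning a Nominal Plant).** *If $n+h_0\le T$, then with probability at least $1-1/T$,*
$$\|\hat P-P\|_2\le C_1\log T/\sqrt n.$$

This is a standard correlation estimate, proved in Appendix B. Only part of the error $P-\hat P$ will matter for control.

**Definition (Range Distance and Modulus).** For $P,P'\in\mathcal P$, let

$$\delta(P',P)=\min_{\|Q\|_2<\infty}\|G_{P'}-G_PQ\|_2,\tag{4}$$

where the minimum is over (causal) filters. The *modulus* of the class is

$$\Psi_T=\sup_{P\ne P'\in\mathcal P}\ \min\Big\{T\,\delta(P',P)^2,\ \|P'-P\|_2^{-2}\Big\},\tag{5}$$

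with $\Psi_T=0$ for a singleton.

Thus $\delta(P',P)=0$ when the effect of any input on $z$ under $P'$ can be reproduced causally under $P$. The first term in (5) is the price of confusing two plants. The second is the price of telling them apart. Taking $Q=I$ gives $\delta(P',P)\le\|S\|\,\|P'-P\|_2$, and hence $\Psi_T\le\|S\|\sqrt T$.

## 4 Adaptive Control with Adversarial Disturbances

### 4.1 Adaptive Control Setting

**Disturbance feedback controllers (DFC):** Let $\mathcal M$ consist of the filters $M$ supported on lags $0,\dots,H-1$ with $\|M\|_1\le\kappa$, where $\kappa\ge1$. The controller $M$ applies $Mw$ and produces $z^M=G_PMw+Sw$. Memory $H=O(\log T)$ suffices to approximate exponentially stabilizing linear dynamic controllers (Simchowitz et al., 2020).

**Regret definition:** Learners may randomize. Their inputs obey $\|u_t\|\le\bar u$, where $\bar u\ge\max\{4\kappa,\sqrt p\}$ is any fixed constant. Without such a limit, a learner whose inputs are not penalized could cancel a non-minimum-phase zero using exponentially growing inputs. Define

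$$\mathrm{Regret}(T)=\sum_{t=1}^T\ell_t(z_t)-\min_{M\in\mathcal M}\sum_{t=1}^T\ell_t(z_t^M),$$
$$\mathcal R_T=\inf_{\text{learner}}\ \sup_{P\in\mathcal P,\,(w_t,\ell_t)}\mathbb E\,\mathrm{Regret}(T).$$

### 4.2 Adaptive Control via Closed-Loop Regression

Given $\hat P$, put $\hat G=G_{\hat P}$, $\hat w=y-\hat Pu$ and $h=H+h_0$. The regressor is

$$\phi_t=[u_t^\top\ \cdots\ u_{t-h+1}^\top\ \ \hat w_t^\top\ \cdots\ \hat w_{t-h+1}^\top]^\top .$$

This is the ARX regressor with the nominal response subtracted from the outputs. The parameters $\theta=[A_0\cdots A_{h-1}\ B_0\cdots B_{h-1}]$ range over the convex set

$$\mathcal K=\{\theta:\ \|A\|_1\le1/4,\ \|B\|_1\le2\kappa\}.$$

Since $I+A_0$ is invertible, the equation $u_t+\theta\phi_t=0$ has a unique solution $u_t$. Parameters and gradients are vectorized in the updates below. The constants $C_2,\gamma>0$ are fixed in Appendix C.

---

**Algorithm 1: Adaptive Control via Closed-Loop Regression**

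*Warm-up*

1. Set $n=\lceil C_2(1+\Psi_T)\log^2T\rceil$ and $T_w=n+h_0$.
2. Apply random signs for $T_w$ steps and select $\hat P$ as in Section 3.
3. Set $\theta_{T_w+1}=\dots=\theta_{T_w+h}=0$, and $V_j=I$ for $j\le T_w$.

*Adaptive control, for $t=T_w+1,\dots,T$*

4. Observe $y_t$ and solve $u_t+\theta_t\phi_t=0$. If $\|u_t\|>\bar u$, replace $u_t$ by zero.
5. Apply $u_t$ and compute $g_t=\nabla\ell_t(z_t)$.
6. If $j:=t-h+1>T_w$, set
$$s_j=\sum_{k=0}^{h-1}\hat G_k^\top g_{j+k},\qquad \nabla_j=-s_j\phi_j^\top,\qquad V_j=V_{j-h}+\nabla_j\nabla_j^\top.$$
Let $\theta_{j+h}$ be the projection of $\theta_j-\gamma^{-1}V_j^{-1}\nabla_j$ onto $\mathcal K$ in the norm induced by $V_j$.

---

**Warm-up:** This is the only phase that uses the class or randomizes. The computational cost of selecting $\hat P$ depends on the description of $\mathcal P$.

**Adaptive control:** The algorithm runs $h$ interleaved copies of online Newton step, each in dimension $O(h)$.

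**Theorem 2.** *There is $\epsilon_0>0$ with the following property. Suppose $P,\hat P\in\mathcal P$ and $\|P-\hat P\|_2\le\epsilon_0$. Start the adaptive control phase after any $T_w\ge0$ inputs of norm at most $\sqrt p$. Then, for every admissible sequence of disturbances and losses,*

$$\mathrm{Regret}(T)\le C\big(T_w+h^2\log T+T\,\delta(P,\hat P)^2\log T\big).$$

The proof is in Appendix C. We write $G_P=\hat GQ+E$ with $\|E\|_2=\delta(P,\hat P)$. For every comparator $M$, the signal $Q(u-Mw)$ equals $u_t+\theta^\star\phi_t$, up to truncation, for a fixed $\theta^\star\in\mathcal K$. Online Newton step therefore handles the whole contribution of $\hat GQ$. Only $E$ remains, and strong convexity makes its cost quadratic. In comparison, the bound of Simchowitz (2020) is quadratic in the *entire* model error.

**Theorem 3.** *For every class satisfying Assumption 2.1, Algorithm 1 attains*

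$$\mathrm{Regret}(T)\le C\big(\Psi_T\log^2T+(H+\log T)^2\log T\big),$$

*both with probability at least $1-1/T$ and in expectation.*

The proof is also in Appendix C. After the warm-up, the second term in (5) exceeds $\Psi_T$ for the pair $(P,\hat P)$. The first term is then at most $\Psi_T$.

## 5 Minimax Regret

### 5.1 Lower Bounds

**Theorem 4.** *Suppose $\kappa\ge\kappa_0$ and $H\ge2\lambda_0\log^2T$. For every class satisfying Assumption 2.1,*

$$\mathcal R_T\ge c\,\Psi_T/\log T-C\log T.$$

*This holds even for the known, fixed loss $\ell_t(z)=\|z\|^2$.*

For polylogarithmic $H$ in this range, Theorems 3 and 4 give

$$1+\mathcal R_T=\tilde\Theta(1+\Psi_T).$$

The proof is in Appendix D. Given two nearby plants, we construct a colored noise for each. Optimal control of the first system then produces identical observations in both, but is suboptimal in the second by about $\delta^2$ per step. Distinguishing the systems requires deviating from this control, which is costly in the first. The hard disturbances are filtered i.i.d. sequences. Thus, class by class, an unknown noise spectrum is as hard as an adversary, up to logarithmic factors.

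By Theorem 2 with $T_w=0$, a class of diameter at most $\epsilon_0$ on which $\delta$ vanishes needs no exploration. The next result is a converse.

**Theorem 5.** *There is $\epsilon_2>0$ with the following property. Suppose $\kappa\ge\kappa_0$, $H\ge\lambda_0\log T$, and $\mathcal P$ contains $P,P'$ with $\|P'-P\|_2\le\epsilon_2$ and $\delta(P',P)>0$. Then every deterministic learner has worst-case regret at least $c'T$ for large $T$.*

### 5.2 Regret of Particular Model Classes

The statements in this subsection are proved in Appendix E.

**Corollary 6 (Minimum-Phase Plants).** *Let $m=p$, $S=I$ and $D=0$. Let $\mathcal P$ consist of all plants satisfying Assumption 2.1 such that $P(\zeta)=\zeta^\tau O(\zeta)$ for some $\tau\ge1$, with $O$ analytic and invertible on $|\zeta|\le1$. Then $\Psi_T\le C$. For $H=O(\log T)$, Algorithm 1 has regret $O(\log^3T)$.*

The order, delay, gain matrix, poles and zeros are all unknown in this class.

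Call $\mathcal P$ *Lipschitz-connected* if, for some $\lambda\ge\lambda_0$, any two plants are joined by a path in $\mathcal P$ that is Lipschitz in $\|\cdot\|_{[\lambda]}$.

**Corollary 7 (Dichotomy).** *Let $\mathcal P$ be Lipschitz-connected, $\kappa\ge\kappa_0$ and $\lambda\log T\le H=O(\log T)$. If $\delta$ vanishes on $\mathcal P\times\mathcal P$, then $\mathcal R_T=O(\log^3T)$. Otherwise,*
$$c'\sqrt T-C'\le\mathcal R_T\le C'\sqrt T\log^2T.$$

**Corollary 8 (Positive Definite Costs).** *If $[S\ D]$ has full column rank, then $\delta(P',P)\ge c\|P'-P\|_2$. Every Lipschitz-connected class with more than one plant then falls in the second case of Corollary 7.*

For example, consider $y_{t+1}=ay_t+u_t+e_t$ with unknown $a\in[0,1/2]$ and cost $y_t^2+u_t^2$. White noise permits polylogarithmic regret (Cassel et al., 2020). Bounded adversarial noise forces regret of order $\sqrt T$.

**One unknown zero and intermediate rates:** Let the cost be $y_t^2$ and $P(\zeta)=g\zeta(b+\zeta)$ with $g\in[1,2]$.

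- For $b\in[2,3]$, the plants are minimum-phase and the regret is polylogarithmic.
- For $b\in[1/4,1/2]$, the regret is $\tilde\Theta(\sqrt T)$.
- For the class $g_n=1+2^{-n}$, $b_n=(1+2^{-\alpha n})/4$, $n\ge0$, with $\alpha\ge1$, the modulus has order $T^{1/(1+\alpha)}$.

## 6 Related Works

**System Identification:** The logarithmic input-output window and its validity under arbitrary feedback come from Lale et al. (2020, 2021). Their polylogarithmic regret requires stochastic noise and persistently exciting controllers. Theorem 2 requires neither. Our warm-up follows the random-input identification of Simchowitz et al. (2019) and Hazan et al. (2020).

**Adaptive Control:** Choosing the input to zero a fitted regression is the self-tuning principle of Åström and Wittenmark (1973). Lai and Wei (1987) and Singh et al. (2023) analyze its stochastic regret. Liu (2026a) separates logarithmic from square-root local regret through controller identifiability, and Vignola et al. (2026) extend that condition to singular input penalties. Liu (2026b) classifies the rates of affine LQG families, including intermediate exponents and unstable plants. These are the closest characterizations to ours. Corollary 8 shows that the boundary moves under adversarial noise.

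The special role of the delay and the non-minimum-phase zeros is familiar from retrospective cost adaptive control (Hoagg and Bernstein, 2010). The distance (4) is an $H_2$ analogue of the directed gap (Georgiou, 1988). Perturbing a plant while preserving its optimal closed loop goes back to Polderman (1986) and underlies the lower bound of Simchowitz and Foster (2020). Our construction also designs the noise, which makes it work for an arbitrary nearby pair. Two-point moduli of this kind are classical in estimation (Donoho and Liu, 1991).

**Nonstochastic Control:** The closest work is Simchowitz (2020), which also combines DFCs with a Newton-type update. Using strong convexity to obtain quadratic sensitivity to model error comes from that paper and Simchowitz et al. (2020). We use online Newton step (Hazan et al., 2007), interleaving for delayed feedback (Weinberger and Ordentlich, 2002), and the adjoint-filtered error of active noise control (Wan, 1996).

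## References

- N. Agarwal, B. Bullins, E. Hazan, S. Kakade, K. Singh. Online control with adversarial disturbances. *ICML*, 2019.
- K. J. Åström, B. Wittenmark. On self tuning regulators. *Automatica*, 1973.
- A. Cassel, A. Cohen, T. Koren. Logarithmic regret for learning linear quadratic regulators efficiently. *ICML*, 2020.
- J. M. Combes, L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Commun. Math. Phys.*, 1973.
- D. Donoho, R. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.
- D. Foster, M. Simchowitz. Logarithmic regret for adversarial online control. *ICML*, 2020.
- T. Georgiou. On the computation of the gap metric. *Systems Control Lett.*, 1988.
- E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- E. Hazan, S. Kakade, K. Singh. The nonstochastic control problem. *ALT*, 2020.
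- J. Hoagg, D. Bernstein. Retrospective cost adaptive control for nonminimum-phase discrete-time systems, Part 2. *CDC*, 2010.
- J. Jacod, A. Shiryaev. *Limit Theorems for Stochastic Processes*. Springer, 2003.
- T. L. Lai, C. Z. Wei. Asymptotically efficient self-tuning regulators. *SIAM J. Control Optim.*, 1987.
- S. Lale, K. Azizzadenesheli, B. Hassibi, A. Anandkumar. Logarithmic regret bound in partially observable linear dynamical systems. *NeurIPS*, 2020.
- S. Lale, K. Azizzadenesheli, B. Hassibi, A. Anandkumar. Finite-time system identification and adaptive control in autoregressive exogenous systems. *L4DC*, 2021.
- Z. Liu. Controller identifiability: the boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063, 2026a.
- Z. Liu. Minimax regret rates for adaptive LQG control on fixed parameter sets. arXiv:2611.01739, 2026b.
- J. W. Polderman. On the necessity of identifying the true parameter in adaptive LQ control. *Systems Control Lett.*, 1986.
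- M. Simchowitz. Making non-stochastic control (almost) as easy as stochastic. *NeurIPS*, 2020.
- M. Simchowitz, R. Boczar, B. Recht. Learning linear dynamical systems with semi-parametric least squares. *COLT*, 2019.
- M. Simchowitz, D. Foster. Naive exploration is optimal for online LQR. *ICML*, 2020.
- M. Simchowitz, K. Singh, E. Hazan. Improper learning for non-stochastic control. *COLT*, 2020.
- R. Singh, A. Mete, A. Kar, P. R. Kumar. Finite time regret bounds for minimum variance control of autoregressive systems with exogenous inputs. arXiv:2305.16974, 2023.
- L. Vignola, M. Zeilinger, B. D. Lee. Polylogarithmic regret via certainty equivalence in degenerate LQR. arXiv:2611.21927, 2026.
- E. Wan. Adjoint LMS: an efficient alternative to the filtered-x LMS and multiple error LMS algorithms. *ICASSP*, 1996.
- M. Weinberger, E. Ordentlich. On delayed prediction of individual sequences. *IEEE Trans. Inform. Theory*, 2002.

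# Appendix

Appendix A constructs the projection used in both bounds. Appendix B analyzes the warm-up, and Appendix C proves Theorems 2 and 3. Appendix D proves Theorems 4 and 5. Appendix E treats the particular classes, and Appendix F contains two technical lemmas.

## A Projection onto the Achievable Responses

**Lemma A.1.** *There is $\lambda_0\ge1$ with $\rho e^{1/\lambda_0}<1$ such that the following holds for every $G=G_P$, $P\in\mathcal P$. Each filter $X$ with $\|X\|_2<\infty$ has a unique decomposition*

$$X=GN+E,\qquad G^*E=0,\qquad \|N\|_2<\infty.$$

*Moreover, $\|E\|_2=\min_Q\|X-GQ\|_2$, and $\|N\|_{[\lambda]}+\|E\|_{[\lambda]}\le C\|X\|_{[\lambda]}$ for all $\lambda\ge\lambda_0$.*

*Proof.* Regard $G$ as an operator on square-summable sequences, acting on each column. Since $G^*G\succeq\sigma^2I$, orthogonal projection gives the decomposition and the formula for $\|E\|_2$. Here $N=\Gamma X$, with $\Gamma=(G^*G)^{-1}G^*$.

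For the decay we use the conjugation argument of Combes and Thomas (1973). Fix $k,n$ and a small $a>0$. Let $\mathsf D$ multiply entry $j$ by $\exp(a\min\{|j-k|,n\})$. By Young's inequality, both $\mathsf DG\mathsf D^{-1}-G$ and $\mathsf DG^*\mathsf D^{-1}-G^*$ have operator norm at most $\sum_i(e^{ai}-1)\|G_i\|$. This tends to zero with $a$, uniformly under Assumption 2.1.

Fix $a$ so that $\mathsf DG^*G\mathsf D^{-1}$ is within $\sigma^2/2$ of $G^*G$. Its inverse has norm at most $2/\sigma^2$, so $\mathsf D\Gamma\mathsf D^{-1}$ has norm at most $C$. Taking its $(j,k)$ block with $n\ge|j-k|$ gives $\|\Gamma_{jk}\|\le Ce^{-a|j-k|}$.

Choose $\lambda_0\ge\max\{1,2/a\}$ with $\rho e^{1/\lambda_0}<1$. For $\lambda\ge\lambda_0$,

$$\|N\|_{[\lambda]}\le C\sum_ke^{k/\lambda}\|X_k\|\sum_je^{-a|j-k|/2}\le C\|X\|_{[\lambda]}.$$

The bound for $E=X-GN$ follows from $\|G\|_{[\lambda]}\le C$. ∎

We also use the following consequence of dominated convergence. If $\|P'-P\|_2\le\epsilon$, then

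$$\|P'-P\|_{[\lambda_0]}\le\sum_ke^{k/\lambda_0}\min\{\epsilon,2L\rho^k\}\longrightarrow0\quad\text{as }\epsilon\to0.\tag{6}$$

## B Details of the Warm-up

*Proof of Theorem 1.* For $1\le k\le h_0$,

$$\tilde P_k-P_k=\frac1n\sum_{t=1}^nw_{t+k}u_t^\top+\sum_{j=1}^{T}P_j\,\frac1n\sum_{t=1}^n\big(u_{t+k-j}u_t^\top-\mathbf 1_{\{j=k\}}I\big).$$

Each entry of each sum over $t$ is a sum of martingale differences bounded by one. For the first sum, this holds because $w$ is fixed in advance. For $j\ne k$, condition on everything preceding the later of the two inputs. For $j=k$, diagonal entries vanish and each off-diagonal entry is a sum of independent signs.

Apply Azuma's inequality and a union bound over at most $CT^2$ entries. With probability at least $1-1/T$, all these averages are at most $C\sqrt{\log T/n}$ in absolute value. Since $\|P\|_1\le C$, (1) gives

$$\|\tilde P-P\|_2\le C\sqrt{h_0\log T/n}+C/T.$$

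Finally, $\|\hat P-P\|_2\le2\|\tilde P-P\|_2+1/T$. ∎

## C Details of the Regret Upper Bound

### C.1 Proof of Theorem 2

Put $G=G_P$ and $\Delta=P-\hat P$. Apply Lemma A.1 with the plant $\hat P$ to $S\Delta$. Since $G=\hat G+S\Delta$,

$$G=\hat G(I+N)+E,\qquad \|E\|_2=\delta(P,\hat P).\tag{7}$$

By (6), we can choose $\epsilon_0$ so that $\|N\|_1\le1/8$ and $\kappa\|\Delta\|_1\le1/9$.

**Boundedness:** Let $\mu=\max\{4\kappa,\sqrt p\}$, and suppose $\|u_i\|\le\mu$ for $i<t$. We have $\hat w=w+\Delta u$ and $\Delta_0=0$, so $\|\hat w_i\|\le1+\|\Delta\|_1\mu$ for $i\le t$. The solution in line 4 therefore satisfies

$$\|u_t\|\le\tfrac14\max\{\mu,\|u_t\|\}+2\kappa(1+\|\Delta\|_1\mu)\le\tfrac14\max\{\mu,\|u_t\|\}+\tfrac34\mu.$$

Hence $\|u_t\|\le\mu\le\bar u$, and the input is never replaced by zero.

For the analysis, set $g_t=0$ for $t>T$ and carry out line 6 for all $T_w<j\le T$. Then $\|g_t\|\le C$, $\|\phi_t\|^2\le Ch$, and $\|s_t\|\le C_s$ for a constant $C_s$. We take $\gamma=\sigma^2/(8C_s^2)$.

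**The comparator as a regression parameter:** Fix $M\in\mathcal M$. Let $x_t=(u-Mw)_t$ for $t\le T$, and $x_t=0$ afterwards. Let $v=(I+N)x$. Both signals are bounded, and $\|v\|_2\le2\|x\|_2$. Substituting $w=\hat w-\Delta u$ gives, up to time $T$,

$$v=u+A^\star u+B^\star\hat w,\qquad A^\star=N+(I+N)M\Delta,\qquad B^\star=-(I+N)M.$$

We have $\|A^\star\|_1\le\frac18+\frac98\cdot\frac19=\frac14$ and $\|B^\star\|_1\le2\kappa$. Their first $h$ coefficients therefore form a parameter $\theta^\star\in\mathcal K$.

Also $\|A^\star\|_{[\lambda_0]}+\|B^\star\|_{[\lambda_0]}\le Ce^{H/\lambda_0}$. By (1), the norms of the remaining coefficients sum to at most $C/T$. Using $u_t=-\theta_t\phi_t$, we obtain

$$v_t=(\theta^\star-\theta_t)\phi_t+r_t,\qquad\|r_t\|\le C/T\qquad(T_w<t\le T).\tag{8}$$

**Regret decomposition:** Up to time $T$, we have $z-z^M=Gx$. Since $x$ is bounded and $G$ decays geometrically, $\sum_{t>T}\|(Gx)_t\|^2\le C$. Strong convexity, Assumption 2.1 and (7) give

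$$\sum_{t=1}^T\big(\ell_t(z_t)-\ell_t(z_t^M)\big)\le\langle\hat G^*g,v\rangle+\langle g,Ex\rangle-\sigma^2\|x\|_2^2+C.\tag{9}$$

**Regression term:** For $T_w<t\le T$, put

$$d_t=\langle\nabla_t,\theta_t-\theta^\star\rangle=\langle s_t,(\theta^\star-\theta_t)\phi_t\rangle.$$

By (1), $\|(\hat G^*g)_t-s_t\|\le C/T$. Together with (8), this gives

$$\langle\hat G^*g,v\rangle\le C(T_w+1)+\sum_td_t,\qquad \sum_td_t^2\le8C_s^2\|x\|_2^2+C.$$

Apply Lemma F.1 to each of the $h$ interleaved copies. The dimension is $hp(m+p)$, and we have $\|\nabla_t\|^2\le Ch$ and $\|\theta^\star\|\le C$. Summing over the copies,

$$\sum_td_t\le\frac\gamma2\sum_td_t^2+Ch^2\log T\le\frac{\sigma^2}2\|x\|_2^2+Ch^2\log T.$$

**Range term:** Since $\|g\|_2\le C\sqrt T$,

$$\langle g,Ex\rangle\le C\sqrt T\,\|E\|_1\|x\|_2\le\frac{\sigma^2}2\|x\|_2^2+CT\|E\|_1^2.$$

Lemma A.1 and (1) give $\|E\|_1\le\sqrt{h_0}\,\delta(P,\hat P)+C/T$.

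When these bounds are substituted into (9), the terms in $\|x\|_2^2$ cancel. The resulting bound is the one claimed, and it holds for every $M\in\mathcal M$. ∎

### C.2 Proof of Theorem 3

Inputs are always bounded by $\bar u$, so the regret is always at most $CT$. This proves the claim if $T_w>T$. Otherwise, take $C_2=C_1^2\max\{1,\epsilon_0^{-2}\}$. On the event of Theorem 1,

$$\|P-\hat P\|_2^2\le\min\{\epsilon_0^2,\ (1+\Psi_T)^{-1}\}.$$

Either $P=\hat P$ or $\|P-\hat P\|_2^{-2}>\Psi_T$. In both cases, (5) gives $T\delta(P,\hat P)^2\le\Psi_T$, and Theorem 2 gives the bound. The complementary event contributes at most $C$ to the expectation. ∎

## D Details of the Regret Lower Bounds

Throughout this appendix, $\ell_t(z)=\|z\|^2$. Taking $w=0$ shows that the worst-case regret of any learner is nonnegative.

**Proposition D.1.** *There are $\kappa_0,\epsilon_1>0$ with the following property. Let $P,P'\in\mathcal P$ and $\Delta=P'-P$. Suppose $\|\Delta\|_2\le\epsilon_1$ and $\delta:=\delta(P',P)>0$. Decompose $S\Delta=G_PN+E$ by Lemma A.1. Suppose that*

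$$\lambda\ge\lambda_0,\qquad K\ge1,\qquad\|E\|_{[\lambda]}\le K\delta,\qquad H\ge\lambda\log T,\qquad\kappa\ge\kappa_0.$$

*Then the worst-case expected regret $r$ of any learner over $\{P,P'\}$ satisfies*

$$r\ge c\min\big\{T\delta^2/K^2,\ \|\Delta\|_1^{-2}\big\}-C\lambda.$$

*Proof.* Write $G=G_P$ and $G'=G_{P'}$. Then $G'=G(I+N)+E$ and $\|E\|_2=\delta$.

**Construction of the noise filters:** Some column $j$ of $E$ has $\|\cdot\|_2$ norm $\delta_1\ge\delta/\sqrt p$. Let $J\in\mathbb R^{p\times m}$ have a one in position $(j,1)$ and zeros elsewhere. Put $F=EJ/\delta_1$. Then

$$G^*F=0,\qquad\|F\|_2=1,\qquad\|F\|_{[\lambda]}\le\sqrt p\,K.$$

Every coefficient of $E=S\Delta-SPN-DN$ has its columns in the range of $[S\ D]$. Applying the pseudoinverse of this matrix, write $F=SF^y+DF^u$ with $\|F^y\|_{[\lambda]}+\|F^u\|_{[\lambda]}\le CK$.

Decompose $S=GN^\circ+E^\circ$ by Lemma A.1. For a scalar $\beta$, define

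$$U=-N^\circ+\beta F^u,\qquad W=I+\beta(F^y-PF^u),\qquad W'=W-\Delta U.$$

Direct substitution gives

$$Z:=E^\circ+\beta F=GU+SW=G'U+SW',\qquad G^*Z=0.\tag{10}$$

Take $|\beta|=c/K$, with $c$ small enough that $\|W-I\|_{[\lambda]}\le1/4$. Choose its sign so that $\beta\langle E^\circ,F\rangle\ge0$. Then $\|U\|_{[\lambda]}+\|Z\|_{[\lambda]}\le C$. By (6), a small $\epsilon_1$ ensures $\|W'-I\|_{[\lambda]}\le1/2$. Neumann series show that $W$ and $W'$ have inverse filters within distance one of $I$ in this norm. Also $W_0'=W_0$, because $\Delta_0=0$.

Next apply Lemma A.1 with the plant $P'$ to write $Z=G'R+Z'$. Put $U'=U-R$. Then $\|R\|_{[\lambda]}+\|Z'\|_{[\lambda]}\le C$ and

$$Z'=G'U'+SW',\qquad G'^*Z'=0.\tag{11}$$

The two orthogonality relations imply

$$|\langle G'R,G'J\rangle|=|\langle Z,G'J\rangle|=|\langle Z,EJ\rangle|=\delta_1\,|\langle E^\circ,F\rangle+\beta|\ge\delta_1|\beta|.$$

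By Cauchy–Schwarz and $\|G'\|_1\le C$,

$$\|R\|_2\ge c\,\delta/K.\tag{12}$$

The constants so far depend only on the dimensions and $S,D,L,\rho,\sigma$. Let $\kappa_0\ge1$ be such a constant bounding both $\|UW^{-1}\|_{[\lambda]}$ and $\|U'W'^{-1}\|_{[\lambda]}$.

**The two environments:** Let $\xi_1,\dots,\xi_T\in\mathbb R^m$ have independent coordinates with density $b^{-1}\cos^2(\pi s/(2b))$ on $[-b,b]$, where $b=1/(2\sqrt m)$. Set $\xi_t=0$ for $t>T$. Denote the density of $\xi_t$ by $f$ and its covariance by $\nu I$. Since $\sqrt f$ is Lipschitz and compactly supported,

$$1-\int\sqrt{f(s)f(s-a)}\,ds=\frac12\int\big(\sqrt{f(s)}-\sqrt{f(s-a)}\big)^2ds\le C\|a\|^2.\tag{13}$$

Under $\mathbb P$, the plant is $P$ and $w=W\xi$. Under $\mathbb P'$, the plant is $P'$ and $w=W'\xi$. In both cases $w$ is drawn before the interaction and $\|w_t\|\le3/4$. The expected regret in either environment is therefore at most $r$.

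**Regret controls the deviation from optimal inputs:** Work under $\mathbb P$ and set $u_t=0$ for $t>T$. Put $x=u-U\xi$. By (10), $z=Z\xi+Gx$.

For $i\le t$, the coefficient of $\xi_i$ in $(G^*Z\xi)_t$ is $(G^*Z)_{t-i}=0$. So $(G^*Z\xi)_t$ is a linear function of $\xi_{t+1},\xi_{t+2},\dots$. In contrast, $x_t$ depends only on $\xi_1,\dots,\xi_t$ and the learner's random seed. Hence $\mathbb E\langle Z\xi,Gx\rangle=0$, and

$$\mathbb E\|z\|_2^2\ge\mathbb E\|Z\xi\|_2^2+\sigma^2\,\mathbb E\|x\|_2^2.\tag{14}$$

Because the inputs are bounded, $\|z_t\|\le Ce^{-(t-T)/\lambda}$ for $t>T$. Thus $\sum_{t>T}\|z_t\|^2\le C\lambda$.

The first $H$ coefficients of $UW^{-1}$ form a member of $\mathcal M$. By (1), its input differs from $U\xi$ by at most $\kappa_0/T$ at each step. Its cost is therefore at most $\|Z\xi\|_2^2+C$. It follows that $r\ge\sigma^2\mathbb E\|x\|_2^2-C\lambda$.

The same argument applies under $\mathbb P'$, using (11). With $\bar r=(r+C\lambda)/\sigma^2$, we conclude that

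$$\mathbb E\|u-U\xi\|_2^2\le\bar r,\qquad\mathbb E'\|u-U'\xi\|_2^2\le\bar r.\tag{15}$$

**Change of measure:** Now restrict all signals to times $1,\dots,T$. Regard $\mathbb P$ and $\mathbb P'$ as laws of the record consisting of the seed and $y$. This record determines $u$. Define the following functions of the record:

$$\xi=W^{-1}(y-Pu),\quad\xi'=W'^{-1}(y-P'u),\quad x=u-U\xi,\quad x'=u-U'\xi'.$$

The driving noise is $\xi$ under $\mathbb P$ and $\xi'$ under $\mathbb P'$. So (15) bounds $\mathbb E\|x\|_2^2$ and $\mathbb E'\|x'\|_2^2$. Since $y-P'u=W\xi-\Delta u=W'\xi-\Delta x$,

$$\xi'=\xi-a,\qquad a:=W'^{-1}\Delta x,\qquad R\xi'=x'-x-Ua.\tag{16}$$

We have $\|a\|_2\le2\|\Delta\|_1\|x\|_2$. Because $\Delta_0=0$, the vector $a_t$ is determined before $y_t$ is observed. The conditional densities of $y_t$ in the two environments are $f(\xi_t)/|\det W_0|$ and $f(\xi_t-a_t)/|\det W_0|$. By (13), the quantities $\eta_t$ of Lemma F.2 satisfy

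$$\mathbb E\sum_t\eta_t\le C\|\Delta\|_1^2\,\bar r.$$

If the right side exceeds $1/64$, then $\bar r\ge c\|\Delta\|_1^{-2}$ and the proposition follows. Otherwise, Markov's inequality and Lemma F.2 give

$$\mathbb P'(\|x\|_2^2\le4\bar r)\ge\tfrac14\big(\tfrac34-\tfrac14\big)=\tfrac18,\qquad\mathbb P'(\|x'\|_2^2\le32\bar r)\ge\tfrac{31}{32}.\tag{17}$$

**Separation:** Under $\mathbb P'$, the variable $\|R\xi'\|_2^2$ is a quadratic form in independent, centered, bounded coordinates. Its matrix $\mathsf Q\succeq0$ has operator norm at most $\|R\|_1^2\le C$. Its mean is $\nu\operatorname{Tr}\mathsf Q$, and its variance is at most $C\|\mathsf Q\|^2\le C\operatorname{Tr}\mathsf Q$. By (12),

$$\operatorname{Tr}\mathsf Q=\sum_{k<T}(T-k)\|R_k\|^2\ge T\|R\|_2^2-\lambda\|R\|_{[\lambda]}^2\ge cT\delta^2/K^2-C\lambda.\tag{18}$$

By Chebyshev's inequality, there is a constant $C_3$ such that $\operatorname{Tr}\mathsf Q\ge C_3$ implies

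$$\mathbb P'\big(\|R\xi'\|_2^2\ge\tfrac\nu2\operatorname{Tr}\mathsf Q\big)\ge\tfrac{31}{32}.$$

This event and the two events in (17) then have a common point. At that point, (16) gives $\operatorname{Tr}\mathsf Q\le C\bar r$. Thus $\operatorname{Tr}\mathsf Q\le C_3+C\bar r$ in either case. Combining this with (18) completes the proof. ∎

*Proof of Theorem 4.* Fix a pair in (5), and use the notation of Proposition D.1. If $\|\Delta\|_2>\epsilon_1$ or $T\delta^2<1$, the minimum in (5) is at most a constant and there is nothing to prove.

Otherwise take $\lambda=h_0$, so that $H\ge\lambda\log T$. Splitting the sum at lag $\lambda$ and using $\delta\ge T^{-1/2}$,

$$\|E\|_{[\lambda]}\le e\sqrt\lambda\,\delta+e^{1-\lambda/\lambda_0}\|E\|_{[\lambda_0]}\le C\sqrt\lambda\,\delta.$$

Similarly, (1) and $\|\Delta\|_2\ge\delta/\|S\|$ give $\|\Delta\|_1\le C\sqrt\lambda\,\|\Delta\|_2$. Apply Proposition D.1 with $K=C\sqrt\lambda$, and take the supremum over pairs. ∎

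*Proof of Theorem 5.* By (6), choose $\epsilon_2\le\epsilon_1$ so that $\bar u\|\Delta\|_1\le1/4$. Use the construction above with $\lambda=\lambda_0$ and $K=\|E\|_{[\lambda_0]}/\delta$. Its filters do not depend on $T$.

Run the deterministic learner under $\mathbb P$. For each realization of $\xi$, the same record is produced by the plant $P'$ with the fixed disturbance sequence

$$y-P'u=W\xi-\Delta u=W'\xi'.$$

This sequence is bounded by one. On it, the truncation of $U'W'^{-1}$ has cost at most

$$\|Z'\xi'\|_2^2+C\le(\|Z'\xi\|_2+C\|x\|_2)^2+C.$$

By (14), the learner's expected cost is at least $\nu T\|Z\|_2^2-C$. Also $\mathbb E\|Z'\xi\|_2^2\le\nu T\|Z'\|_2^2$, and $\|Z\|_2^2-\|Z'\|_2^2=\|G'R\|_2^2$. Therefore

$$r\ge\nu\sigma^2T\|R\|_2^2-C\sqrt{T\bar r}-C\bar r-C.$$

Here $\|R\|_2>0$ is fixed and $\bar r\le C(r+1)$. Hence $r\ge c'T$ for large $T$. ∎

## E Details of the Particular Model Classes

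*Proof of Corollary 6.* Suppose $P=\zeta^\tau O$ and $P'=\zeta^\tau O'$. Then $Q=O^{-1}O'$ is analytic on a neighborhood of the closed unit disc, and $P'=PQ$. Hence $\delta(P',P)=0$.

If $\|P'-P\|_1<\sigma$, every transfer function on the segment from $P$ to $P'$ is invertible on the unit circle. The winding numbers of $\det P$ and $\det P'$ then agree. Each equals $m$ times the corresponding delay, so the delays agree.

Thus $\delta(P',P)>0$ implies $\|P'-P\|_1\ge\sigma$. By (6), it implies $\|P'-P\|_2\ge c$. So $\Psi_T\le C$, and Theorem 3 applies. ∎

*Proof of Corollary 7.* Both upper bounds follow from Theorem 3. For the lower bound, take a Lipschitz path $(P^s)_{s\in[0,1]}$ with $\delta(P^1,P^0)>0$. Let $n=\lceil T^{1/4}\rceil$ and $G^{(i)}=G_{P^{i/n}}$. Lemma A.1 gives

$$G^{(i)}=G^{(i-1)}(I+N^{(i)})+E^{(i)},\qquad\|N^{(i)}\|_{[\lambda]}+\|E^{(i)}\|_{[\lambda]}\le C'/n.$$

Iterating this identity,

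$$\delta(P^1,P^0)\le\Big\|\sum_iE^{(i)}(I+N^{(i+1)})\cdots(I+N^{(n)})\Big\|_2\le e^{C'}\sum_i\|E^{(i)}\|_2.$$

Some consecutive pair therefore has $\delta\ge c'/n$. For this pair, $K\le C'$ and $\|\Delta\|_1\le C'/n$. For large $T$, Proposition D.1 gives

$$\mathcal R_T\ge c'\min\{T/n^2,n^2\}-C'\ge c'\sqrt T-C'.$$

Small $T$ are covered by enlarging $C'$. ∎

*Proof of Corollary 8.* For any filter $Q$,

$$G_{P'}-G_PQ=[S\ D]\begin{bmatrix}P'-PQ\\ I-Q\end{bmatrix}.$$

At the minimizer in (4), full column rank gives $\|P'-PQ\|_2+\|I-Q\|_2\le C\delta(P',P)$. Hence

$$\|P'-P\|_2\le\|P'-PQ\|_2+\|P\|_1\|Q-I\|_2\le C\delta(P',P).\qquad∎$$

**The scalar examples:** The system $y_{t+1}=ay_t+u_t+e_t$ has $P_k=a^{k-1}$, which is Lipschitz in $a\in[0,1/2]$ in $\|\cdot\|_{[\lambda]}$ for $\lambda\ge2$. Any bounded $w$ is generated by the bounded noise $e_t=w_{t+1}-aw_t$.

Next let $P=g\zeta(b+\zeta)$ and $P'=g'\zeta(b'+\zeta)$, with $g,g'\in[1,2]$ and $b,b'\in[1/4,1/2]$. Taking $Q=g'/g$ gives $\delta(P',P)\le2|b-b'|$. Conversely, every $PQ$ vanishes at $\zeta=-b$. By Cauchy–Schwarz,

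$$g'b\,|b'-b|=|P'(-b)|\le(1-b^2)^{-1/2}\,\delta(P',P).$$

So $\delta(P',P)$ has order $|b-b'|$, and Corollary 7 applies to the full parameter rectangle. Also $\|P'-P\|_2$ has order $|g-g'|+|b-b'|$. For the discrete class, $\Psi_T$ therefore has the order of $\max_n\min\{T4^{-\alpha n},4^n\}$, which is $T^{1/(1+\alpha)}$.

## F Technical Lemmas

**Lemma F.1 (Online Newton Step; Hazan et al., 2007).** *Let $\mathcal K\subset\mathbb R^q$ be closed and convex, $\theta_1\in\mathcal K$, $\gamma>0$, and $V_i=I+\sum_{j\le i}\nabla_j\nabla_j^\top$. Let $\theta_{i+1}$ be the $V_i$-projection of $\theta_i-\gamma^{-1}V_i^{-1}\nabla_i$ onto $\mathcal K$. For $\theta\in\mathcal K$, put $d_i=\langle\nabla_i,\theta_i-\theta\rangle$. Then*

$$\sum_{i\le n}d_i\le\frac\gamma2\Big(\|\theta_1-\theta\|^2+\sum_{i\le n}d_i^2\Big)+\frac q{2\gamma}\log\Big(1+\frac1q\sum_{i\le n}\|\nabla_i\|^2\Big).$$

*Proof.* Projection does not increase the distance to $\theta$, so

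$$\|\theta_{i+1}-\theta\|_{V_i}^2\le\|\theta_i-\theta\|_{V_{i-1}}^2+d_i^2-\frac2\gamma d_i+\frac1{\gamma^2}\nabla_i^\top V_i^{-1}\nabla_i.$$

Sum over $i$, using $\nabla_i^\top V_i^{-1}\nabla_i\le\log(\det V_i/\det V_{i-1})$ and $\det V_n\le(\operatorname{Tr}V_n/q)^q$. ∎

The last lemma is a form of the Hellinger-process bound in Jacod and Shiryaev (2003, Chapter V).

**Lemma F.2 (Change of Measure).** *Let $\mathbb P,\mathbb P'$ be laws of $(\omega,y_1,\dots,y_T)$ with the same marginal for $\omega$. Let $f_t,f_t'$ be the conditional densities of $y_t$ given the past, and put $\eta_t=1-\int\sqrt{f_tf_t'}$. For every event $\mathcal A$,*

$$\mathbb P'(\mathcal A)\ge\frac14\Big(\mathbb P(\mathcal A)-16\,\mathbb E\sum_t\eta_t\Big).$$

*Proof.* Under $\mathbb P$, let $X_t=\prod_{i\le t}\sqrt{f_i'(y_i)/f_i(y_i)}$. Given the past, $X_t$ has mean $X_{t-1}(1-\eta_t)$ and second moment at most $X_{t-1}^2$.

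Let $\tau$ be the first time that $X_t\ge2$, or $T$ if there is none. Then $\mathbb EX_\tau^2\le1$ and $\mathbb EX_\tau\ge1-2\,\mathbb E\sum_t\eta_t$. Hence $\mathbb E(X_\tau-1)^2\le4\,\mathbb E\sum_t\eta_t$.

Outside an event of probability at most $16\,\mathbb E\sum_t\eta_t$, we therefore have $|X_\tau-1|\le1/2$. This forces $\tau=T$ and $X_T\ge1/2$. The claim follows from $\mathbb P'(\mathcal A)\ge\mathbb E[X_T^2\mathbf 1_{\mathcal A}]$. ∎
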